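\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,cite}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\inc}{\Delta_{inc}}
\newcommand{\dec}{\Delta_{dec}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}
\title{Short Proofs and a Correction for Optimal Recovery Policies After Disruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a problem of Gehlot, Sundaram and Ukkusuri in which a controller repairs one damaged component per time step while the others deteriorate, and the aim is to maximize the total weight of the components restored to full health. When every component deteriorates at least as fast as it is repaired, they proved that interrupting a repair never helps. We derive this from one observation: the two steps around an interruption, taken together, improve no component, so both can be deleted. One exchange then shows that repairing the healthiest component first is optimal if, in addition, the rates and weights are homogeneous and the initial health values differ by integer multiples of the repair rate. Their theorem for fast repair, which ranks components by health minus deterioration rate, is false as stated, and we give a counterexample with three components. We prove that it becomes true, under the same hypotheses, if components are ranked by health divided by deterioration rate.
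\end{abstract}

\section{Introduction}
We consider a system whose components have been damaged by an event such as a flood, a fire or a cyber-attack. A repair crew can attend to one component at a time, and the rest lose health while they wait. A component that reaches full health is safe for good, and one that reaches zero health is lost for good. Gehlot, Sundaram and Ukkusuri \cite{GSU} modeled this as a discrete-time switched system and asked which switching sequence saves the largest total weight. Their answer has two parts, one for slow repair and one for fast repair.

\subsection*{Contributions of this paper}
First, we give a proof of a few lines for the key theorem of \cite{GSU} (Theorem~1 there): if each deterioration rate is at least the corresponding repair rate, then whatever can be repaired with interruptions can be repaired sooner without them. As in \cite{GSU}, the rates and weights may vary between components.

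Second, for homogeneous rates and weights in the same regime, we prove that the healthiest-first policy is optimal whenever the initial health values differ by integer multiples of the repair rate. This contains \cite[Theorem~3]{GSU} and removes its assumption that the ratio of the two rates is an integer.

Third, we show that the fast-repair result \cite[Theorem~5]{GSU} is false, so it cannot be proved as stated. We prove it with the index ``health minus deterioration rate'' replaced by ``health divided by deterioration rate,'' using only one of its two hypotheses on the rates. We also prove it for the original index when at most one of the selected components deteriorates faster than the slowest of them, and we show that this condition on the rates is sharp.

\subsection*{Relationship to existing literature}
The proof of \cite[Theorem~1]{GSU} reorders a sequence with one interruption and follows the effect on every later repair time. This requires three families of inequalities with exponential coefficients, followed by an induction on the number of interruptions. The extension to precedence constraints \cite{GSU2} relies on the same inequalities, and we know of no other proof. Our argument reorders nothing and computes no repair times. It does not recover those inequalities, which the theorem does not need. The fast-repair claim is quoted in \cite[Lemma~3]{GSU3}, and we know of no earlier correction.

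Our other tools are borrowed. Exchanging adjacent jobs is a classical technique \cite{Smith}, and index rules for deteriorating jobs appear in \cite{BY}. The corrected index is a form of earliest-deadline-first scheduling \cite{LL}. Choosing which components to save under fast repair amounts to sequencing unit jobs with deadlines \cite{Lawler}, and Lemma~\ref{lem:greedy} uses the usual exchange argument for that problem. From \cite{GSU} we take the recursion \eqref{eq:h}, the condition \eqref{eq:queue} and its necessity, Algorithm~\ref{alg}, and the idea of keeping \eqref{eq:queue} as an invariant. No result from these works is assumed below.

Section~\ref{sec:problem} describes the model. Sections~\ref{sec:slow} and~\ref{sec:fast} treat slow and fast repair, and can be read independently.

\section{Problem Statement}\label{sec:problem}
The components, called \emph{nodes}, form the set $\V=\{1,\ldots,N\}$, where $N\ge2$. Node $j$ has a weight $w^j\ge0$, a repair rate $\inc^j\in[0,1]$ and a deterioration rate $\dec^j\in[0,1]$. Its \emph{health} at time $t\in\{0,1,\ldots\}$ is $v_t^j\in[0,1]$, with $v_0^j\in(0,1)$. We write $v_t$ for the vector of health values and compare vectors coordinatewise.

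\begin{definition}
A node is \textbf{active} if its health lies in $(0,1)$, \textbf{permanently repaired} if its health is $1$, and \textbf{failed} if its health is $0$.
\end{definition}

At time $t$ the controller targets a node $u_t\in\V$, and
\begin{equation}\label{eq:dyn}
v_{t+1}^j=\begin{cases}
v_t^j & \text{if $j$ is not active},\\
\min(1,v_t^j+\inc^j) & \text{if $j$ is active, } u_t=j,\\
\max(0,v_t^j-\dec^j) & \text{if $j$ is active, } u_t\ne j.
\end{cases}
\end{equation}
A control sequence \emph{repairs} a set of nodes if it brings all of them to health $1$.

\begin{problem}\label{prob}
Find a control sequence whose \textbf{reward}, the total weight of the nodes that it repairs, is as large as possible.
\end{problem}

Cutting a sequence off after its last repair does not change its reward. It therefore suffices to compare finite sequences $(u_0,\ldots,u_{T-1})$, and the time taken by such a sequence is its length $T$. The feedback policies below break ties arbitrarily and stop when they have no active node to choose from.

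\begin{definition}
A sequence has a \textbf{jump} at time $t$ if $u_t\ne u_{t-1}$ and node $u_{t-1}$ has health less than $1$ at time $t$. It is \textbf{non-jumping} if this never happens.
\end{definition}

\section{Optimal Control Policies for $\dec^j\ge\inc^j$}\label{sec:slow}
We begin by ruling out jumps for arbitrary weights and heterogeneous rates. We then determine the best order of repair in the homogeneous case.

\subsection{Optimality of non-jumping policies}
A stretch of time over which no node improves can be skipped.

\begin{lemma}\label{lem:delete}
Suppose that $(u_0,\ldots,u_{T-1})$ repairs a set $\Z$, and that $v_t\le v_s$ for some $0\le s<t\le T$. Then the sequence obtained by deleting $u_s,\ldots,u_{t-1}$ also repairs $\Z$.
\end{lemma}

\begin{IEEEproof}
For a fixed action, \eqref{eq:dyn} makes each new health value a nondecreasing function of the old one. After the deletion, the actions $u_t,\ldots,u_{T-1}$ start from $v_s\ge v_t$, so they end in a state that is at least $v_T$.
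\end{IEEEproof}

Every jump produces such a stretch, which gives the main result.

\begin{theorem}\label{thm:jump}
Suppose $\dec^j\ge\inc^j$ for all $j\in\V$. Then a shortest sequence that repairs a given set $\Z\subseteq\V$ is non-jumping and targets only active nodes. In particular, if a sequence with a jump repairs $\Z$, then some non-jumping sequence repairs $\Z$ in strictly less time, and Problem~\ref{prob} has a non-jumping optimal solution.
\end{theorem}

\begin{IEEEproof}
Suppose that a sequence repairing $\Z$ has a jump at time $t$. Follow a node $j$ that is active at time $t-1$ through the next two steps.
\begin{itemize}
\item If $j=u_{t-1}$, it gains $\inc^j$ without reaching $1$, and then it loses $\dec^j$ or fails.
\item If $j\ne u_{t-1}$, it either fails in the first step, or loses $\dec^j$ and then regains at most $\inc^j$.
\end{itemize}
The nodes that are not active do not change. Since $\dec^j\ge\inc^j$, we obtain
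\[
v_{t+1}\le v_{t-1}.
\]
By Lemma~\ref{lem:delete}, both steps can be deleted, so the sequence is not a shortest one. Likewise, if $u_t$ is not active at time $t$, then $v_{t+1}\le v_t$ and that step can be deleted. For the last assertion, take $\Z$ to be a repairable set of largest weight.
\end{IEEEproof}

\begin{remark}
After a deletion, each remaining action is taken no later than before and in a state that is no worse. Deletion therefore respects a time limit, and it respects constraints of the form ``$j$ must be repaired before $k$ is targeted.'' Thus the same argument proves \cite[Theorem~1]{GSU2}.
\end{remark}

\subsection{An optimal policy for homogeneous rates and weights}
The setting of \cite[Theorem~3]{GSU} is that $\dec$ and all the numbers $1-v_0^j$ are positive integer multiples of $\inc$. The hypotheses below are weaker.

\begin{theorem}\label{thm:healthiest}
Suppose all nodes have the same weight and the same rates $\dec\ge\inc>0$, and any two initial health values differ by an integer multiple of $\inc$. Then it is optimal to repair the nodes one after another in decreasing order of initial health. Equivalently, it is optimal always to target the healthiest active node.
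\end{theorem}

\begin{IEEEproof}
For an ordering $(i_1,\ldots,i_N)$ of $\V$, define real numbers $h_1,\ldots,h_N$ by
\begin{equation}\label{eq:h}
h_k=v_0^{i_k}-\dec\sum_{r<k}\left\lceil\frac{1-h_r}{\inc}\right\rceil .
\end{equation}
When the nodes are served one after another in this order, $h_k$ is the health at which $i_k$ is reached, as long as these numbers stay positive. Hence the first $x$ nodes are repaired if and only if $h_1,\ldots,h_x>0$. Let $x$ be the largest number of nodes that any sequence repairs. By Theorem~\ref{thm:jump}, some ordering has $h_1,\ldots,h_x>0$.

If this ordering is not sorted, then $v_0^{i_{k+1}}=v_0^{i_k}+q\inc$ for some $k$ and some integer $q\ge1$. Exchange these two nodes. The numbers before $h_k$ are unchanged. The number $h_k$ rises by $q\inc$, so its term in the sum falls by exactly $q$, and $h_{k+1}$ changes by $q(\dec-\inc)\ge0$. The right side of \eqref{eq:h} is nondecreasing in each $h_r$, so no later number falls either. Repeating this exchange sorts the ordering and keeps $h_1,\ldots,h_x$ positive.

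The two descriptions of the policy agree because the targeted node remains the healthiest active node until it is repaired, while the waiting active nodes keep their order.
\end{IEEEproof}

\section{Optimal Control Policies for Large Repair Rates}\label{sec:fast}
We first restate the fast-repair claim of \cite{GSU} and disprove it. We then prove a corrected version.

\begin{definition}
An active node $j$ has \textbf{modified health} $v_t^j-\dec^j$ and \textbf{lifetime} $\ell_t^j=v_t^j/\dec^j$, with $\ell_t^j=\infty$ if $\dec^j=0$. A \textbf{queue} at time $t$ is a list $(j_0,\ldots,j_{s-1})$ of distinct active nodes such that
\begin{equation}\label{eq:queue}
\ell_t^{j_r}>r \qquad \forall r\in\{0,\ldots,s-1\}.
\end{equation}
We call $r$ the \textbf{position} of $j_r$, and $j_0$ the \textbf{head}.
\end{definition}

Condition \eqref{eq:queue} says that the node in position $r$ can wait for $r$ steps without failing. Algorithm~\ref{alg} is the selection procedure of \cite{GSU} in this notation. Note that for an integer $r$, the conditions $\ell>r$ and $\lceil\ell\rceil>r$ are equivalent.

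\begin{algorithm}
\caption{Selection of the set $\Z$ \cite{GSU}}\label{alg}
\begin{algorithmic}[1]
\State For $r=0,1,\ldots$, let $k_r$ minimize $\lceil\ell_0^j\rceil$ over the nodes $j\in\V\setminus\{k_0,\ldots,k_{r-1}\}$ with $\ell_0^j>r$. Stop when there is no such node, and let $x$ be the number of nodes chosen.
\State For $r=x-1,\ldots,0$, let $z_r$ maximize $w^j$ over the nodes $j\in\V\setminus\{z_{r+1},\ldots,z_{x-1}\}$ with $\ell_0^j>r$. Return $\Z=\{z_0,\ldots,z_{x-1}\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Non-optimality of the least modified health policy}
Theorem~5 of \cite{GSU} assumes that every $j\in\Z$ satisfies
\begin{align}
\inc^j&>(x-1)\dec^j, \label{eq:fast}\\
\inc^j&>\textstyle\sum_{k\in\Z\setminus\{j\}}\dec^k. \label{eq:sum}
\end{align}
It concludes that always targeting the node of $\Z$ with least modified health is optimal. The following instance shows otherwise.

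\begin{example}\label{ex}
Take three nodes of weight $1$ and repair rate $0.99$, with initial health values $(0.15,\,0.2,\,0.03)$ and deterioration rates $(0.1,\,0.1,\,0.01)$. The lifetimes are $(1.5,\,2,\,3)$, so $x=3$ and $\Z=\V$. Conditions \eqref{eq:fast} and \eqref{eq:sum} hold, since their right sides are at most $0.2$. The modified health values are $(0.05,\,0.1,\,0.02)$. The policy therefore targets node $3$ and then node $1$, at which point node $2$ fails. The sequence $(1,2,3)$ repairs all three nodes; see Table~\ref{tab}.
\end{example}

\begin{table}[h]
\caption{Health values in Example~\ref{ex} under the least modified health policy (left) and the sequence $(1,2,3)$ (right).}
\label{tab}
\centering
\begin{tabular}{|c|ccc|ccc|}
\hline
$t$ & $v_t^1$ & $v_t^2$ & $v_t^3$ & $v_t^1$ & $v_t^2$ & $v_t^3$\\ \hline
0 & 0.15 & 0.2 & 0.03 & 0.15 & 0.2 & 0.03\\
1 & 0.05 & 0.1 & 1 & 1 & 0.1 & 0.02\\
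2 & 1 & 0 & 1 & 1 & 1 & 0.01\\
3 & 1 & 0 & 1 & 1 & 1 & 1\\ \hline
\end{tabular}
\end{table}

The example also contradicts Lemma~5 and Proposition~1 of \cite{GSU}. The proof of that lemma treats a targeted node in position $0$ or $1$ of a queue and omits the other positions as similar. Here the first target is in position $2$.

\subsection{Optimality of the least lifetime policy}
Our first lemma bounds the reward from above and holds for all rates.

\begin{lemma}\label{lem:greedy}
Algorithm~\ref{alg} produces a queue $(z_0,\ldots,z_{x-1})$ at time $0$. No sequence repairs more than $x$ nodes or earns more than $\sum_{j\in\Z}w^j$.
\end{lemma}

\begin{IEEEproof}
Step~2 always has a candidate for $z_r$: the $x-r$ nodes $k_r,\ldots,k_{x-1}$ have lifetime greater than $r$, and only $x-r-1$ nodes are excluded. Its output is a queue by construction.

List the nodes repaired by any sequence in the order in which they are first targeted. The node in position $r$ survived a wait of at least $r$ steps, so this list is a queue at time $0$. We bound the length and the weight of such a queue separately.

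\emph{Length.} Work from the front. Suppose the positions before $r$ hold $k_0,\ldots,k_{r-1}$ and position $r$ holds $j$. Then $j$ is a candidate for $k_r$, so $k_r$ exists and $\lceil\ell_0^j\rceil\ge\lceil\ell_0^{k_r}\rceil$. Exchange $j$ with $k_r$ if $k_r$ is in the queue, and replace $j$ by $k_r$ otherwise. Both operations preserve \eqref{eq:queue}. In the end each position $r$ holds $k_r$, so the length is at most $x$.

\emph{Weight.} Pad the original queue with empty positions to length $x$, and work from the back. Suppose the positions after $r$ hold $z_{r+1},\ldots,z_{x-1}$. If $z_r$ is present, exchange the contents of its position and position $r$; any displaced node moves toward the front. If $z_r$ is absent, overwrite position $r$ with it; any removed node was a candidate for $z_r$ and so weighs no more. In both cases each lifetime still exceeds its position, and the total weight does not fall. The process ends with the set $\Z$.
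\end{IEEEproof}

The second lemma shows how to attain these bounds.

\begin{lemma}\label{lem:policy}
Let $\Y\subseteq\V$ contain a queue of length $s$ at time $0$, and suppose $\inc^j>(|\Y|-1)\dec^j$ for all $j\in\Y$. Then at least $s$ nodes of $\Y$ are repaired by always targeting an active node of $\Y$ with least lifetime. The same is true for least modified health, provided that
\begin{equation}\label{eq:one}
\dec^j>\min_{k\in\Y}\dec^k \quad\text{for at most one } j\in\Y .
\end{equation}
\end{lemma}

\begin{IEEEproof}
All nodes and queues in this proof are taken within $\Y$. We first show that the current target $c$ is the head of some longest queue. Take any longest queue. If $c$ is absent, replace the head by $c$. Suppose instead that $c$ is in a position $r\ge1$. If $c$ has least lifetime, exchange it with the head. If $c$ has least modified health, then every active node $j$ satisfies
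\[
v_t^j-\dec^j\ \ge\ v_t^c-\dec^c\ >\ (r-1)\dec^c\ \ge\ 0 .
\]
Thus $\ell_t^j>1$, and moreover $\ell_t^j>r$ if $\dec^j\le\dec^c$. The first fact allows us to exchange the first two nodes, which settles the case $r=1$. If $r\ge2$, use this exchange and \eqref{eq:one} to obtain a head with minimum deterioration rate. By the second fact, this head can be exchanged with $c$.

Now let $(c,j_1,\ldots,j_{q-1})$ be a longest queue. One step later, $(j_1,\ldots,j_{q-1})$ is a queue, since its positions and finite lifetimes have all dropped by one. Node $c$ is either repaired or has lifetime greater than $|\Y|-1\ge q-1$, in which case it can be appended. So the number of repaired nodes plus the length of a longest queue never decreases, and it starts at $s$ or more.

It remains to show that eventually no node is active. Otherwise, the set of active nodes is nonempty and constant from some time on. Among the next $n|\Y|$ steps, some active node $j$ is targeted at least $n$ times. Its health then rises by at least $n\big(\inc^j-(|\Y|-1)\dec^j\big)$, which is impossible for large $n$.
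\end{IEEEproof}

The two lemmas give the corrected form of \cite[Theorem~5]{GSU}, in which \eqref{eq:sum} is not needed.

\begin{theorem}\label{thm:fast}
Let $\Z$ and $x$ be given by Algorithm~\ref{alg}, and suppose \eqref{eq:fast} holds for all $j\in\Z$. Then always targeting an active node of $\Z$ with least lifetime repairs $\Z$ and is optimal for Problem~\ref{prob}. The same is true for least modified health if \eqref{eq:one} holds for $\Y=\Z$, and in particular if $x\le2$ or the nodes of $\Z$ share a deterioration rate.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:greedy}, the nodes of $\Z$ form a queue and no reward exceeds their total weight. By Lemma~\ref{lem:policy} with $\Y=\Z$ and $s=x$, all of them are repaired.
\end{IEEEproof}

Proposition~1 of \cite{GSU} is corrected in the same way.

\begin{corollary}
Suppose the weights are equal and $\inc^j>(N-1)\dec^j$ for all $j\in\V$. Then always targeting an active node with least lifetime is optimal. The same is true for least modified health if \eqref{eq:one} holds for $\Y=\V$.
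\end{corollary}

\begin{IEEEproof}
Lemma~\ref{lem:policy} with $\Y=\V$ and $s=x$ gives at least $x$ repaired nodes, which is the maximum by Lemma~\ref{lem:greedy}.
\end{IEEEproof}

Finally, \eqref{eq:one} cannot be replaced by a weaker condition on the deterioration rates.

\begin{proposition}
Suppose the weights are positive, $\inc^j>(N-1)\dec^j$ for all $j\in\V$, and \eqref{eq:one} fails for $\Y=\V$. Then there are initial health values for which $\Z=\V$ and the least modified health policy is not optimal.
\end{proposition}

\begin{IEEEproof}
We have $N\ge3$, and we may label the nodes so that $\dec^3+\varepsilon<\min(\dec^1,\dec^2)$ for some $\varepsilon>0$. Set
\[
v_0^1=2\dec^1,\qquad v_0^2=2\dec^2,\qquad v_0^3=2\dec^3+\varepsilon,
\]
and choose $(N-1)\dec^j<v_0^j<1$ for $j\ge4$. These choices are possible and lie in $(0,1)$, because $(N-1)\dec^j<\inc^j\le1$ and $v_0^3<v_0^1$. The list $(1,\ldots,N)$ is a queue, so all nodes can be repaired by Lemma~\ref{lem:policy}, and $\Z=\V$ by Lemma~\ref{lem:greedy}. However, node $3$ has smaller modified health than nodes $1$ and $2$, so the policy targets neither of those two at time $0$. One of them is also passed over at time $1$, and it fails.
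\end{IEEEproof}

\section{Conclusion}
We revisited the two regimes of the recovery problem of \cite{GSU}. When every node deteriorates at least as fast as it is repaired, a jump wastes two steps, and deleting them proves the non-jumping theorem. An adjacent exchange then yields the healthiest-first policy for homogeneous rates and weights, provided the initial health values differ by integer multiples of the repair rate. When repair is fast in the sense of \eqref{eq:fast}, the set selected in \cite{GSU} is the right one. Serving it by least lifetime is optimal, whereas serving it by least modified health can fail when \eqref{eq:one} does not hold. The intermediate range of rates left open in \cite{GSU} is not settled by these arguments.

\begin{thebibliography}{9}
\bibitem{GSU} H.~Gehlot, S.~Sundaram, and S.~V. Ukkusuri, ``Optimal policies for recovery of multiple systems after disruptions,'' arXiv:1904.11615, 2019.
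\bibitem{GSU2} H.~Gehlot, S.~Sundaram, and S.~V. Ukkusuri, ``Control policies for recovery of interdependent systems after disruptions,'' arXiv:2009.11453, 2020.
\bibitem{GSU3} H.~Gehlot, S.~Sundaram, and S.~V. Ukkusuri, ``Policies for multi-agency recovery of physical infrastructure after disasters,'' arXiv:2009.14181, 2020.
\bibitem{Smith} W.~E. Smith, ``Various optimizers for single-stage production,'' \emph{Naval Research Logistics Quarterly}, vol.~3, pp.~59--66, 1956.
\bibitem{BY} S.~Browne and U.~Yechiali, ``Scheduling deteriorating jobs on a single processor,'' \emph{Operations Research}, vol.~38, no.~3, pp.~495--498, 1990.
\bibitem{LL} C.~L. Liu and J.~W. Layland, ``Scheduling algorithms for multiprogramming in a hard-real-time environment,'' \emph{Journal of the ACM}, vol.~20, no.~1, pp.~46--61, 1973.
\bibitem{Lawler} E.~L. Lawler, \emph{Combinatorial Optimization: Networks and Matroids}. Holt, Rinehart and Winston, 1976.
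\end{thebibliography}
\end{document}
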